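\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}

\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Proof for Customer Sharing in Economic Networks with Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who reaches her customers through intermediaries has to reward them for spreading the news of a sale, without running a deficit. Li, Hao, Zhao and Zhou (2018) solved this problem for a single commodity, in any network where transaction costs are public and non-negative and buyers do not forward information. Their customer sharing mechanism (CSM) is efficient, individually rational, incentive compatible and weakly budget balanced, and it earns at least as much as a Vickrey auction among the seller's direct buyers. We give a shorter proof of this result, including their sharper revenue bound. The main observation is that the sharing strategies with which an intermediary can divert the commodity to another buyer are closed under union. The proof covers ties, provided that they are broken by one priority order, fixed or random, that is independent of the reports. An example shows that unrestricted tie-breaking can cause a deficit.
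\end{abstract}

\section{Introduction}

On online platforms and in supply chains, a seller typically knows only a few of her potential buyers. The others are customers of intermediaries, who choose whom to tell about a sale and who bear a cost when the commodity passes through them. To find the best trade, the seller must make it profitable for every intermediary to inform all her neighbours.

The difficulty is to keep these rewards affordable. The VCG mechanism \cite{vickrey,clarke,groves} gives each intermediary her whole marginal contribution, so it may pay out the same surplus many times along one chain. Li, Hao, Zhao and Zhou \cite{csm} avoided this with the customer sharing mechanism (CSM). It computes an intermediary's reward after deleting her \emph{threshold neighbourhood}, a smallest set of her neighbours whose exclusion changes the winner. Their main result \cite[Theorems 1 and 2]{csm} is that CSM is efficient, individually rational, incentive compatible and weakly budget balanced, with an explicit lower bound on the revenue.

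In this paper we give a short, self-contained proof of that result. The model is the original one, with one commodity and public non-negative costs, and Section 2 makes its conventions on ties and on unprofitable trades explicit. The original proof constructs the threshold neighbourhood by an iterative edge-deletion procedure. It then argues that the output is minimum and independent of the order of deletion, and it treats nodes on and off the winning chain separately. We replace all of this with one observation. A chain leaves a node at most once, so if two sharing strategies both divert the commodity from the winner, then their union does too. The neighbours \emph{outside} the threshold neighbourhood therefore form the union of all diverting strategies. This union grows when the node shares more, which gives incentive compatibility. For the revenue, we bound the total utility of the agents in one line, instead of expanding their payments.

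Auctions that reward the diffusion of information were introduced in \cite{idm}, and \cite{survey} is a survey. Later mechanisms handle weighted graphs in which every node bids \cite{wdm} and several units sold through intermediaries \cite{cna}. They delete different sets of edges and so have different payment rules. The only proof for CSM that we know is the one in \cite{csm}, and we keep several of its ideas. The argument for buyers is the standard VCG one. The reduction of an intermediary's incentives to a monotonicity property is used in \cite{csm,wdm} and stated in general in \cite[Theorem 1]{cna}. The path exchange in our Lemma~\ref{lem:avoid} and the use of a telescoping sum come from \cite[Lemma 1 and Theorem 2]{csm}, and both also appear in \cite{wdm}. We prove these steps again, allowing for ties. The new ingredient is the union argument of Lemma~\ref{lem:union}.

Section 2 sets up the model, and Section 3 characterizes threshold neighbourhoods. Section 4 states CSM and proves its properties. Section 5 concludes.

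\section{The Model}

A \emph{seller} $s$ has one commodity. The finite set $N$ of agents consists of \emph{buyers} and \emph{intermediate nodes}. A buyer $i$ has a private value $b_i\ge0$, submits a bid $b_i'\ge 0$, and informs nobody. An intermediate node $i$ has a private neighbour set $r_i\subseteq N$ and reports the subset $r_i'\subseteq r_i$ that she informs. She incurs a public cost $c_i\ge0$ if the commodity passes through her. The seller informs her own neighbours $r_s$.

The reports define a directed network $G$, possibly with cycles, with edges from $s$ to $r_s$ and from each intermediate node $i$ to $r_i'$. An agent who declines to take part is deleted and has utility zero. An agent who cannot be reached from $s$ is uninformed. We may leave her in $G$, since she affects none of the welfare values below and pays zero.

\begin{defn}
A \emph{trading chain}, or \emph{chain}, is a simple path from $s$ to a buyer. Its \emph{welfare} is the bid of that buyer minus the costs of the intermediate nodes on it. The one-vertex path $(s)$ also counts as a chain. It has welfare $0$ and means that the commodity is not sold.
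\end{defn}

The chain $(s)$ is available because a feasible allocation in \cite{csm} has \emph{at most} one winning buyer. Efficiency requires it when every trade has negative welfare.

Fix a priority order on the buyers, independent of the reports, and put $s$ last. Chains are \emph{ranked} first by welfare and then by the priority of their endpoint. All \emph{best} chains of a network thus have the same endpoint, called its \emph{winner}. The same order is used in every network that the mechanism evaluates. We implement the random tie-breaking of \cite{csm} by drawing this order at random, and our results hold for every draw. The end of Section 4 shows why a convention of this kind is needed.

Let $W^*$ be the largest welfare of a chain of $G$, and let $W^*_{-i}$ be the largest welfare of a chain that avoids $i$. The latter does not depend on the report of $i$. In \cite{csm} it is also written $W^*_{-d_i}$, where $d_i$ is the set of agents who can be reached only through $i$, including $i$ herself. The two agree, because a chain that avoids $i$ avoids all of $d_i$.

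A mechanism selects a chain and charges each agent $i$ a payment $x_i$, which may be negative. The valuation $v_i$ is $b_i$ for the buyer on the selected chain, $-c_i$ for an intermediate node on it, and $0$ for everyone else. The utility of $i$ is $v_i-x_i$, and the seller's revenue is $Rev=\sum_{i\in N}x_i$.

\begin{defn}
A mechanism is
\begin{itemize}
\item \emph{efficient} if it always selects a chain of welfare $W^*$;
\item \emph{individually rational} (IR) if every truthful buyer, and every intermediate node with any report, has non-negative utility whatever the others report;
\item \emph{incentive compatible} (IC) if $b_i'=b_i$ for a buyer, and $r_i'=r_i$ for an intermediate node, maximizes her utility whatever the others report;
\item \emph{weakly budget balanced} if $Rev\ge0$ for all reports.
\end{itemize}
\end{defn}

The \emph{Vickrey revenue} is the second highest bid among the buyers in $r_s$, or $0$ if there are fewer than two of them.

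\section{Threshold Neighbourhoods}

Fix an intermediate node $i$ and the reports of all other agents. For $S\subseteq r_i$, let $G_S$ be the network in which $i$ reports $S$. Write $m(S)$ for its winner and $W_i(S)$ for its largest welfare. Then $W_i(S)$ is non-decreasing in $S$, and $W_i(\emptyset)=W^*_{-i}$. We say that $S$ \emph{diverts} a report $R\subseteq r_i$ if $S\subseteq R$ and $m(S)\notin\{m(R),s\}$. In words, cutting $R$ down to $S$ hands the commodity to another buyer.

\begin{defn}[\cite{csm}]
When $i$ reports $R$, her \emph{threshold neighbourhood} $R^*$ is a subset of $R$ of minimum size such that $R\setminus R^*$ diverts $R$. If no set diverts $R$, then $R^*=R$.
\end{defn}

It is easier to work with the neighbours that are kept, $K_i(R)=R\setminus R^*$.

\begin{lemma}\label{lem:union}
$K_i(R)$ is the union of all sets that divert $R$. In particular, $R^*$ is unique.
\end{lemma}
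\begin{proof}
A chain uses at most one edge out of $i$. So a best chain of $G_{S\cup T}$ lies in $G_S$ or in $G_T$, and it is best there too. Hence $m(S\cup T)\in\{m(S),m(T)\}$, and a union of two diverting sets is diverting. If diverting sets exist, their union is therefore the unique largest one, which is $K_i(R)$. If none exist, both $K_i(R)$ and the union are empty.
\end{proof}

\section{Customer Sharing Mechanism}

We now state the mechanism of \cite{csm}. Here $v_i'$ is the valuation $v_i$ with the bid in place of the true value.

\begin{framed}
\noindent\textbf{Customer Sharing Mechanism (CSM)}
\begin{itemize}
\item \textbf{Allocation policy:} Select any best chain $P$ of $G$, and let $m$ be its endpoint.
\item \textbf{Payment policy:} Charge each agent $x_i=v_i'-u_i$, where
\begin{equation}\label{eq:u}
u_i=
\begin{cases}
W^*-W^*_{-i} & \text{if $i$ is a buyer,}\\
W_i(K_i(r_i'))-W^*_{-i} & \text{if $i$ is an intermediate node.}
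\end{cases}
\end{equation}
\end{itemize}
\end{framed}

The term $W_i(K_i(r_i'))$ is written $W^*_{-{r_i^*}'}$ in \cite{csm}. For an intermediate node or a truthful buyer, $v_i'=v_i$, so $u_i$ is her utility. Both theorems below use the model and the priority order of Section 2.

\begin{theorem}\label{thm:ic}
CSM is efficient, IR and IC.
\end{theorem}
\begin{proof}
Efficiency holds by construction. IR follows from \eqref{eq:u}, since $W^*\ge W^*_{-i}$ and $W_i(S)\ge W_i(\emptyset)=W^*_{-i}$ for every $S$. For IC, recall that $i$ cannot affect $W^*_{-i}$.

1. A buyer $i$ has utility $(W^*-v_i'+v_i)-W^*_{-i}$. The bracket is the welfare of the selected chain, computed with $b_i$ in place of $b_i'$. Bidding $b_i$ makes the mechanism maximize exactly this quantity.

2. For an intermediate node $i$, it suffices to show that $K_i(R)\subseteq K_i(r_i)$ for every $R\subseteq r_i$, because $W_i$ is non-decreasing. Let $S$ divert $R$. Some chain of $G_S$ outranks $(s)$, and it also lies in $G_R$, so $m(R)\ne s$. If $m(R)=m(r_i)$, then $S$ diverts $r_i$. Otherwise its superset $R$ diverts $r_i$. In both cases $S\subseteq K_i(r_i)$ by Lemma~\ref{lem:union}, and $K_i(R)$ is the union of these sets $S$.
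\end{proof}

The revenue bound needs one more fact: when a node on $P$ diverts the commodity, the new best chain does not meet the rest of $P$.

\begin{lemma}\label{lem:avoid}
Let the intermediate node $i$ precede $k$ on $P$, and let $S$ divert $r_i'$. Then $W_i(S)\le W^*_{-k}$.
\end{lemma}
\begin{proof}
Rank all walks that end at a buyer in the same way as chains, paying a cost at each visit to a node. Costs are non-negative, so removing cycles never lowers the rank. A best chain is therefore also best among walks from $s$.

Let $Q$ be a best chain of $G_S$. It suffices to show that $Q$ avoids $k$. If it does not, split the two chains at $k$ as $P=P_1P_2$ and $Q=Q_1Q_2$. The walk $P_1Q_2$ lies in $G$, so $P_2$ ranks at least as high as $Q_2$. The walk $Q_1P_2$ lies in $G_S$, because $P_2$ avoids $i$, so $Q_2$ ranks at least as high as $P_2$. Thus $P_2$ and $Q_2$ have equal rank and end at the same buyer. This contradicts the assumption that $S$ diverts $r_i'$.
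\end{proof}

\begin{theorem}\label{thm:rev}
CSM is weakly budget balanced and earns at least the Vickrey revenue. If the commodity is sold, then $Rev\ge W^*_{-a_1}$. Here $a_1$ is the first intermediate node on $P$ whose threshold neighbourhood is not her whole report, or $a_1=m$ if there is no such node.
\end{theorem}
\begin{proof}
An agent off $P$ has $u_i=0$, since $P$ remains a best chain when she, or any set of her outgoing edges, is deleted. If there is no sale, then all payments vanish. In that case $r_s$ contains no buyer, so the Vickrey revenue is $0$ as well.

Otherwise, let $a_1,\dots,a_{p-1}$ be the intermediate nodes on $P$ with $K_i(r_i')\neq\emptyset$, in order, and let $a_p=m$. All other agents have $u_i=0$. A non-empty $K_i(r_i')$ diverts $r_i'$, so Lemma~\ref{lem:avoid} gives $u_{a_j}\le W^*_{-a_{j+1}}-W^*_{-a_j}$ for $j<p$. Also $u_{a_p}=W^*-W^*_{-a_p}$. Since $\sum_i v_i'=W^*$, summing gives
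\[
Rev=W^*-\sum_{j=1}^{p}u_{a_j}\ \ge\ W^*-(W^*-W^*_{-a_1})=W^*_{-a_1}\ \ge\ 0 .
\]
Finally, if $r_s$ contains at least two buyers, then one of its two highest bidders is not $a_1$. The one-edge chain to that buyer shows that $W^*_{-a_1}$ is at least the Vickrey revenue.
\end{proof}

The bound $W^*_{-a_1}$ is the bound $W^*_{-d_{1^*}}$ of \cite[Theorem 2]{csm}, so both theorems of that paper on CSM are now proved.

We close the section with an example on ties. Let $r_s=\{A\}$, $r_A=\{B,C\}$, $r_B=r_C=\{D\}$ and $r_D=\{y,z\}$. All costs are zero, and the buyers $y$ and $z$ both bid $1$. If $y$ has priority, she wins and pays $1$. No set diverts $r_A$, $r_B$ or $r_C$, while $K_D(r_D)=\{z\}$. So $D$ receives $1$ and the revenue is $0$.

Now suppose instead that the tie goes to $y$ under the full reports, but to $z$ when $A$ informs only $B$. Then $\{B\}$ diverts $r_A$, so $A$ also receives $1$ and the revenue is $-1$. Budget balance thus fails if ties may be resolved inconsistently across the networks that CSM evaluates.

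\section{Conclusions}

The guarantees of CSM rest on two facts about paths. A chain leaves each node at most once, which identifies the threshold neighbourhood and gives incentive compatibility. Two chains through a common node can exchange their tails, which bounds the total reward. Only the second fact uses that costs are additive and non-negative.

The first fact is specific to a single commodity. With several units, an allocation may use many edges out of one node, and our union argument no longer applies. This is consistent with the remark in \cite{cna} that threshold neighbourhoods do not extend to that setting, where a different mechanism is used.

\end{document}
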